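# A Simpson's Paradox for Two-Way Partial AUC

Claude

*Autonomous unpublished manuscript*

**Abstract**

A diagnostic test that performs well in every subgroup of patients is expected to perform well overall, at least once its threshold is tuned to each subgroup. This holds for the area under the ROC curve (AUC) and for partial AUC over a fixed range of false positive rates (FPR). We show that it fails for the two-way partial AUC (two-way pAUC) of Yang, Lu, Lyu and Hu, which also restricts the true positive rate (TPR). If a strictly concave ROC curve starts at the origin and has positive two-way pAUC, its population can be split into two subgroups that both score higher than any use of the marker and the subgroup label scores overall. Once FPR is capped, every weighting that favors high TPR has the same defect. We find the sharp lower bound for the covariate-adjusted ROC curve, for all constraints and all levels of accuracy. For optimally tuned thresholds, we find the worst case exactly up to an explicit level and within a factor of two above it. As the area $A$ of the region of interest shrinks with both constraints, the smallest possible ratio of overall to subgroup value is asymptotic to $4\sqrt A$. A different adjustment removes the paradox in matched designs.

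**Keywords**: ROC curve; Two-way partial AUC; Covariate adjustment; Simpson's paradox; Brunn–Minkowski inequality.

## 1 Introduction

Diagnostic tests are often validated separately by hospital, age or sex, and then used in a population that mixes these subgroups. When missed diagnoses and false alarms must both be limited, only the *window* FPR $\le p_0$, TPR $\ge q_0$ is of interest. Yang, Lu, Lyu and Hu (1) proposed the area under the ROC curve inside this window as a replacement for the usual partial AUC (2). Later work treats inference for this measure (3) and its maximization (4; 5). We ask a question that appears not to have been raised. If a test has two-way pAUC at least $u$ in every subgroup, what is guaranteed for the population?

For AUC the answer is known. Pooling unadjusted scores can lower it (6, Chapter 6), because subjects from different subgroups are ranked against each other (7). The same cross-group terms can overturn a comparison of two scores (8). The loss disappears when scores are aligned. The covariate-adjusted ROC curve of Janes and Pepe (9; 10) is an average of the subgroup curves, so its AUC and its partial AUC over a fixed FPR range are averages too. The risk score does at least as well (11; 12). Thus a population can look better than all its subgroups, as has been observed (13), but after adjustment it cannot look worse.

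We show that for two-way pAUC it can, even when the score is perfectly calibrated in every subgroup. We then determine which capped weighted areas have this defect, how large it can be, and how a study can avoid it.

Section 2 gives an example and Section 3 sets up the problem. The results are stated in Section 4, evaluated in Section 5 and discussed in Section 6. Proofs follow in the Supplementary Material.

## 2 Geometric representation

Let $(p_0,q_0)=(0.2,0.8)$. Table 1 describes a test with three outcomes used in two clinics. The probability of disease given the outcome is $1$, $1/2$ or $0$, whatever the clinic. So the test is calibrated in each clinic, and the clinic label adds no information. Ties are broken at random throughout the paper.

Table 1: Numbers of diseased / non-diseased subjects.

| Outcome | Clinic 1 | Clinic 2 | Both |
|---|---|---|---|
| Positive | 0 / 0 | 20 / 0 | 20 / 0 |
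| Indeterminate | 5 / 5 | 5 / 5 | 10 / 10 |
| Negative | 0 / 20 | 0 / 0 | 0 / 20 |
| ROC curve | $\min(1,5t)$ | $4/5+t/5$ | $\min(1,2/3+t)$ |
| AUC | $9/10$ | $9/10$ | $17/18$ |
| Two-way pAUC | $1/250$ | $1/250$ | $1/450$ |

**Scenario 1:** Merging the clinics raises AUC but lowers two-way pAUC by 44%. Each curve cuts a triangle from the window. The triangle of Clinic 1 has width $1/25$ and height $1/5$, and that of Clinic 2 has width $1/5$ and height $1/25$. Widths are averaged over the non-diseased, who are mostly in Clinic 1. Heights are averaged over the diseased, who are mostly in Clinic 2. Each average favors the short side, and both equal $1/15$.

**Scenario 2:** A competing binary test has sensitivity and specificity $0.85$ in both clinics. Its two-way pAUC is $1/340$ in each clinic and in the merged population. It loses to the first test in both clinics and wins overall. No recalibration of the first test changes this.

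## 3 Methodology

### 3.1 Combining Subgroups

Fix $0<p_0,q_0<1$, and let $A=p_0(1-q_0)$ be the area of the window. An ROC curve is *proper* if it is a continuous concave function $R:[0,1]\to[0,1]$ with $R(1)=1$. We allow $R(0)>0$. Proper curves are those of markers with a monotone likelihood ratio. The two-way pAUC is

$$U(R)=\int_0^{p_0}\{R(t)-q_0\}_+\,dt .$$

For a proper curve it lies between $U_0=(p_0-q_0)_+^2/2$ and $A$. Let $d(R)$ be the length of $\{t\in[0,p_0]:R(t)>q_0\}$, and put

$$I(R,x)=\int_{p_0-x}^{p_0}\{R(t)-q_0\}\,dt,\qquad 0\le x\le p_0 .$$

Since $R$ is nondecreasing, $I(R,\cdot)$ is concave and

$$U(R)=I\{R,d(R)\}=\max_x I(R,x).\tag{3.1}$$

A *population* has finitely many subgroups. Subgroup $z$ contains a fraction $w_z>0$ of the diseased and a fraction $v_z>0$ of the non-diseased. Its ROC curve is $R_z$, and we write $U_z=U(R_z)$ and $d_z=d(R_z)$. If subgroup $z$ is tested at FPR $t_z\in[0,1]$, the overall FPR is $\sum v_zt_z$ and the overall TPR is $\sum w_zR_z(t_z)$.

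Equal values of $t_z$ give the covariate-adjusted curve of (9), and the best values give the optimal curve:

$$R_{\rm adj}(t)=\sum_z w_zR_z(t),\qquad R_{\rm opt}(t)=\max\Big\{\sum_z w_zR_z(t_z):\sum_z v_zt_z=t\Big\}.$$

Clearly $R_{\rm adj}\le R_{\rm opt}$, and $U(R_{\rm adj})\le\sum w_zU_z$ by Jensen's inequality. When the $R_z$ are proper, the Neyman–Pearson lemma shows that no rule based on the marker and the subgroup label exceeds $R_{\rm opt}$.

When every $U_z>0$, we also consider the choice $t_z=p_0-sd_z$, $0\le s\le1$, which we call *two-way adjustment*. It makes all subgroups enter and leave the window together, so each of them meets both constraints. The overall FPR is $p_0-s\sum v_zd_z$, and $\int_0^1\{R_z(p_0-sd_z)-q_0\}\,ds=U_z/d_z$. The resulting two-way pAUC is therefore

$$U_{\rm tw}=\Big(\sum_z v_zd_z\Big)\Big(\sum_z \frac{w_zU_z}{d_z}\Big)\le U(R_{\rm opt}).\tag{3.2}$$

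**Remark 3.1.** *The covariate-specific quantity in equation (3.5) of (1) trims at the quantiles of the whole population, so it averages to the pooled value by construction. It is not the two-way pAUC of a subgroup. For instance, it vanishes in a subgroup whose diseased subjects all score above the upper trimming point. We use $U_z$, which is what a study confined to subgroup $z$ would estimate.*

### 3.2 Two Extremal Tests

For $U_0<u<A$, let $\psi_{\rm adj}(u)$ and $\psi_{\rm opt}(u)$ be the infima of $U(R_{\rm adj})$ and $U(R_{\rm opt})$ over all populations with proper curves and $U_z\ge u$ for every $z$.

These guarantees are governed by two binary tests. The rule-out test has sensitivity one, and the rule-in test has specificity one:

$$R^{\rm out}_u(t)=\min(1,Lt),\qquad R^{\rm in}_u(t)=1-M(1-t).$$

Here $L>1$ and $M\in(0,1)$ are chosen so that both have two-way pAUC $u$. They exist and are unique, because each area moves continuously from $U_0$ to $A$ and is strictly monotone in its parameter where positive. With $h=1-q_0-M(1-p_0)$, we have $Lp_0>q_0$, $h>0$ and

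$$u=\frac{(Lp_0-q_0)^2-(Lp_0-1)_+^2}{2L}=\frac{h^2-(1-q_0-M)_+^2}{2M}.\tag{3.3}$$

The two curves cross at $t_*=(1-M)/(L-M)$. The rule-in curve is higher on $[0,t_*)$ and lower on $(t_*,1)$. Their areas in the window are equal and positive, so the crossing is inside the window. That is,

$$x_0=p_0-t_*>0,\qquad y_0=Lt_*-q_0>0 .$$

Finally, put $B_u(x)=\min\{I(R_u^{\rm out},x),\,I(R_u^{\rm in},x)\}$.

## 4 Main Theorems

All populations below, including those we construct, satisfy the following condition.

**Assumption 4.1.** *Every $R_z$ is proper.*

The first theorem shows that Table 1 is not exceptional. It applies, for example, to every equal-variance binormal test that is better than chance and enters the window.

**Theorem 4.1.** *Let a population have a strictly concave proper ROC curve $R$ with $R(0)=0$ and $U(R)>0$. Put $t_0=R^{-1}(q_0)$. Suppose that $0<\varepsilon<t_0/p_0$ and*

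$$R\Big(\frac{t_0-\varepsilon p_0}{2}\Big)\ge\frac{(1+\varepsilon)q_0}{2},\qquad R\Big(\frac{1+p_0-\varepsilon(1-p_0)}{2}\Big)\ge\frac{1+R(p_0)+\varepsilon(1-q_0)}{2},\tag{4.1}$$

*as is the case for all small $\varepsilon>0$. Then the population can be split into two subgroups such that $R_{\rm opt}=R$ and*

$$U_1=U_2=\frac{U(R)}{1-\varepsilon^2}.$$

One might hope to avoid this by smoothing the TPR constraint or changing the shape of the window. The next theorem rules that out.

**Theorem 4.2.** *Let $0<p<1$. Let $\omega(t,y)\ge0$ be bounded, measurable and nondecreasing in $y$, and put*

$$J(R)=\int_0^p\int_0^{R(t)}\omega(t,y)\,dy\,dt .$$

*Then $J(R_{\rm opt})\ge\min_zJ(R_z)$ holds for every population if and only if, for almost every $t\in(0,p)$, the function $\omega(t,\cdot)$ is constant on $(t,1)$.*

Proper curves never go below the diagonal. So, among these measures, only weighted one-way partial areas are free of the paradox.

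We turn to the size of the loss. For the adjusted curve it can be found in all cases.

**Theorem 4.3.** *(i) If $U_z\ge u_z$ and $U_0<u_z<A$ for every $z$, then*

$$U(R_{\rm adj})\ge\max_{0\le x\le p_0}\sum_z w_zB_{u_z}(x).$$

*For any $w_z$ and $u_z$, equality is attained by a population in which each subgroup $z$ is replaced by at most two subgroups, with total diseased fraction $w_z$ and curves $R^{\rm out}_{u_z}$ and $R^{\rm in}_{u_z}$.*

*(ii) For every $u\in(U_0,A)$,*

$$\psi_{\rm adj}(u)=hx_*-\frac{Mx_*^2}{2}<u,\qquad\text{where}\quad x_*=x_0+\sqrt{x_0^2-\frac{(Lp_0-1)_+^2}{L(L-M)}} .$$

This gives a rule for comparing tests. Suppose one test has two-way pAUC at least $u$ in every subgroup, and a second has $\sum w_zU_z<\psi_{\rm adj}(u)$. Then the first wins after adjustment. No larger threshold suffices, since the second test may have the same curve in all subgroups.

Tuning the thresholds optimally improves the guarantee by at most a factor of two.

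**Theorem 4.4.** *For every $u\in(U_0,A)$,*

$$x_0y_0\le\psi_{\rm adj}(u)\le\psi_{\rm opt}(u)\le2x_0y_0 .$$

*If $u\le\frac12A\max(p_0,1-q_0)$, then $\psi_{\rm opt}(u)=2x_0y_0$. If $u\le\frac12A(1-q_0)$, then also $\psi_{\rm adj}(u)=2x_0y_0$.*

Simpler bounds can be written with $k(r)=4r/(1+r)^2$, the constant familiar from Kantorovich's inequality.

**Corollary 4.1.** *Let $\psi$ be either $\psi_{\rm adj}$ or $\psi_{\rm opt}$. Then*

$$\frac{\psi(u)}{u}\ge\max\Big\{\frac uA,\ k\big(\sqrt{M/L}\big)\Big\}\ge\frac{k(\sqrt A)}{1+k(\sqrt A)} .$$

*If $u\le\frac12A\min(p_0,1-q_0)$, then $\psi(u)/u=k(\sqrt{M/L})$. As $p_0\to0$ and $q_0\to1$,*

$$\inf_u\frac{\psi(u)}u\sim4\sqrt{A}.$$

So far the composition of the population was unknown. The last theorem takes it into account.

**Theorem 4.5.** *(i) If every $U_z>0$, then*

$$U(R_{\rm opt})\ge U_{\rm tw}\ge\Big(\sum_z\sqrt{v_zw_zU_z}\Big)^2 .$$

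*Both are equalities for the splits constructed for Theorem 4.1.*

*(ii) Fix $v_z$, $w_z$ and $f_z\in(0,1)$. The infimum of $U(R_{\rm opt})/A$, over all windows and all curves with $U_z\ge f_zA$, equals*

$$\min_{f_z\le s_z\le1}\Big(\sum_zv_zs_z\Big)\Big(\sum_z\frac{w_zf_z}{s_z}\Big).$$

The inequalities in (i) are the planar Brunn–Minkowski inequality and Bonnesen's refinement of it (14), read as a rule for choosing thresholds. The description of ROC regions by Minkowski sums is also known; see (15) for a recent use.

In a frequency-matched design $v_z=w_z$, so (i) gives $U_{\rm tw}\ge\min_zU_z$. Matching does not protect the usual adjusted curve, because $R_{\rm adj}$ does not depend on the $v_z$.

By Corollary 4.1, the loss $u-\psi(u)$ is at most $u-u^2/A\le A/4$. The constant $1/4$ is the best one valid for all windows. To see this, take $f_1=f_2=1/2$, $(s_1,s_2)=(1/2,1)$ and $v_1,w_2\to1$ in (ii).

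## 5 Numerical Study

All values below are computed from the formulas of Section 4.

*Case 1: A binormal test.* Let the marker be $N(2,1)$ in the diseased and $N(0,1)$ in the non-diseased, with $(p_0,q_0)=(0.2,0.8)$. For $\varepsilon=1/3$, the two conditions in (4.1) read $0.538\ge0.533$ and $0.9723\ge0.9717$. This population therefore splits into two subgroups whose two-way pAUCs both exceed its own by 12.5%.

*Case 2: Worst-case guarantees.* Table 2 shows that the loss is largest for strict constraints.

Table 2: Guarantee for the population when every subgroup has two-way pAUC at least $u$.

| $p_0$ | $q_0$ | $u$ | $L$ | $M$ | $\psi_{\rm adj}(u)$ | $\psi_{\rm adj}(u)/u$ |
|---|---|---|---|---|---|---|
| 0.5 | 0.5 | 0.0625 | 2 | 0.5 | 0.0556 | 0.889 |
| 0.35 | 0.5 | 0.0311 | 2.571 | 0.498 | 0.0264 | 0.849 |
| 0.2 | 0.8 | 0.004 | 5 | 0.2 | 0.00222 | 0.556 |
| 0.1 | 0.9 | 0.0005 | 10 | 0.1 | 0.000165 | 0.331 |
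| 0.2 | 0.8 | 0.02 | 9 | 1/9 | 0.0149 | 0.746 |

Note: In the first four rows $\psi_{\rm opt}=\psi_{\rm adj}$, by Theorem 4.4.

The second row uses the window of the breast cancer analysis in (1), where a marker with value $0.0311$ is preferred to one with value $0.0278$. A marker with value $0.0311$ in every subgroup can have only $0.0264$ overall. We do not claim that this happens in those data, but the possible loss exceeds the margin of that comparison.

## 6 Discussion

A guarantee on two-way pAUC does not pass from subgroups to the population, and calibration does not restore it. By Theorem 4.2, this is the cost of adding a preference for high TPR to a cap on FPR. A multi-center study that reports only center-specific values supports the adjusted value given by Theorem 4.3, which can be smaller than all of them. If cases and controls are matched on center and every center has positive two-way pAUC, two-way adjustment retains at least the smallest center-specific value.

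Two questions are not settled here. For a fixed window and $u>\frac12A\max(p_0,1-q_0)$, we determine $\psi_{\rm adj}(u)$ exactly but $\psi_{\rm opt}(u)$ only within a factor of two. Also, Theorem 4.2 does not classify weights that have no hard cap.

---

# Supplementary Material

Section S.1 contains four lemmas. Sections S.2 to S.6 prove the results in the order in which they were stated.

## S.1 Key Lemmas

Write $H(R)=\{(t,y)\in[0,1]^2:y\le R(t)\}$. The sets $H(R)$ of proper curves are exactly the closed convex subsets of the square that contain $(0,0)$, $(1,0)$ and $(1,1)$. By definition,

$$H(R_{\rm opt})=\Big\{\Big(\sum v_zt_z,\sum w_zy_z\Big):(t_z,y_z)\in H(R_z)\Big\},\tag{S.1}$$

so $R_{\rm opt}$ is proper. For a proper curve, both $R(t)/t$ and $\{1-R(t)\}/(1-t)$ are nonincreasing.

**Lemma S.1.1.** *Replacing $(p_0,q_0)$ by $(1-q_0,1-p_0)$ leaves $A$, $U_0$ and $\psi_{\rm opt}(u)$ unchanged. It replaces $(L,M,x_0,y_0)$ by $(1/M,1/L,y_0,x_0)$.*

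*Proof.* The reflection $(t,y)\mapsto(1-y,1-t)$ preserves area, exchanges the two windows, and permutes the sets $H(R)$ of proper curves. It commutes with (S.1) when $v$ and $w$ are interchanged. It takes the rule-out test with parameter $L$ to the rule-in test with parameter $1/L$, and conversely. □

**Lemma S.1.2.** *Let $R_z(t)=\min(1,a_z+b_zt)$ with $0\le a_z<1\le a_z+b_z$. Given the $w_z$, put $a=\sum w_za_z$, $b=\sum w_zb_z$ and $v_z=w_zb_z/b$. Then $R_{\rm opt}(t)=\min(1,a+bt)$.*

*Proof.* If $\sum v_zt_z=t$, then $\sum w_zR_z(t_z)\le\sum w_z(a_z+b_zt_z)=a+bt$. Conversely, take $t_z=s(1-a_z)/b_z$ with $0\le s\le1$. This gives FPR $s(1-a)/b$ and TPR $a+s(1-a)$, which traces the line up to height one. Since $R_{\rm opt}$ is nondecreasing, it equals one from there on. □

The next lemma is elementary convex analysis, and we claim no novelty for it.

**Lemma S.1.3.** *Let $\Phi$ be convex and quasi-concave on an open convex set $D\subset\mathbb R^2$. Then there is a direction such that $\Phi$ is constant on every chord of $D$ in that direction.*

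*Proof.* We may assume that $\Phi$ is not constant. Then $D^+=\{\Phi>\inf\Phi\}$ is nonempty, open and convex. By convexity, no point of $D^+$ is a local minimum or a local maximum of $\Phi$.

Let $P\in D^+$ and $s=\Phi(P)$. The sets $\{\Phi<s\}$ and $\{\Phi>s\}$ are nonempty, open and convex, so they lie strictly on opposite sides of a line. Every point of $\{\Phi=s\}$ is in the closure of both sets. Hence this level set is exactly the chord of $D$ on that line.

Choose affine coordinates $(a,b)$ with $P=(0,0)$, the chord on $a=0$, and $\Phi>s$ for $a>0$. There are $\delta,\eta>0$ with $[-\delta,\delta]^2\subset D$ such that $\Phi(-\delta,b)<s-\eta$ and $\Phi(\delta,b)>s+\eta$ for $|b|\le\delta$. For $|r-s|<\eta$ and $|b|<\delta$, put

$$g(r,b)=\max\{a\in[-\delta,\delta]:\Phi(a,b)\le r\}.$$

This function is concave in $(r,b)$, because $\Phi$ is convex. The point $(g(r,b),b)$ lies on the chord at level $r$, so $g(r,b)=g_0(r)+g_1(r)b$ with $g_0,g_1$ continuous.

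Convolve $g$ in $r$ with a smooth probability density of small support. The result $\tilde g_0(r)+\tilde g_1(r)b$ is concave, and its Hessian has determinant $-\tilde g_1'(r)^2$. Hence $\tilde g_1'=0$. Shrinking the support shows that $g_1$ is constant.

The direction of the level chord is thus locally constant on the connected set $D^+$, and so it is constant. Any chord in this direction either meets $D^+$ and is a level set, or lies in $\{\Phi=\inf\Phi\}$. □

The last lemma turns a bound on two-way pAUC into a bound on an integral over a fixed interval, which can then be averaged.

**Lemma S.1.4.** *If $R$ is proper and $U(R)\ge u\in(U_0,A)$, then $I(R,x)\ge B_u(x)$ for all $x\in[0,p_0]$.*

*Proof.* Put $s=p_0-x$ and $t_0=p_0-d(R)$.

Suppose first that $t_0>s$. Then $t_0>0$ and $R(t_0)=q_0$. Put $L'=q_0/t_0$. Since $R(t)/t$ is nonincreasing, $R(t)\ge L't$ on $[0,t_0]$ and $R(t)\le\min(1,L't)$ on $[t_0,1]$. The second inequality shows that $\min(1,L't)$ has two-way pAUC at least $u$. So $L'\ge L$ and $t_0\le q_0/L$. The first inequality then gives

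$$I(R,x)=U(R)-\int_s^{t_0}\{q_0-R(t)\}\,dt\ge u-\int_s^{q_0/L}(q_0-Lt)\,dt=I(R_u^{\rm out},x).$$

Suppose next that $t_0\le s$. We use that $\{1-R(t)\}/(1-t)$ is nonincreasing. If $R(s)\ge R_u^{\rm in}(s)$, then $R\ge R_u^{\rm in}$ on $[s,1]$, so $I(R,x)\ge I(R_u^{\rm in},x)$. Otherwise $R\le R_u^{\rm in}$ on $[0,s]$, and

$$I(R,x)=U(R)-\int_0^s(R-q_0)_+\ge u-\int_0^s(R_u^{\rm in}-q_0)_+=\int_s^{p_0}(R_u^{\rm in}-q_0)_+\ge I(R_u^{\rm in},x).\qquad\square$$

## S.2 Proof of Theorem 4.1

At $\varepsilon=0$ both inequalities in (4.1) are strict, by strict concavity. They therefore hold for small $\varepsilon>0$.

Express the marker on the FPR scale. This gives a variable $T$ that is uniform on $[0,1]$ in the non-diseased and has distribution function $R$ in the diseased. The test is positive when $T\le t$.

Slide an interval of length $(t_0-\varepsilon p_0)/2$ along $[0,t_0]$. In the leftmost position its diseased mass is at least $(1+\varepsilon)q_0/2$, by (4.1). In the rightmost position the mass is at most $q_0/2$, by concavity. So some position $E_1$ has diseased mass exactly $(1+\varepsilon)q_0/2$. In the same way, there is an interval $E_2\subset[p_0,1]$ with length $(1-\varepsilon)(1-p_0)/2$ and diseased mass $\{1-R(p_0)+\varepsilon(1-q_0)\}/2$.

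Assign subjects with $t_0<T<p_0$ to subgroup $+$ or $-$ by a fair coin. Assign those with $T\in E_1\cup E_2$ to subgroup $+$, and all others to subgroup $-$. The label is independent of disease given $T$, so $R_{\rm opt}=R$. Within each subgroup, the likelihood ratio of $T$ is a constant multiple of $R'(T)$. Both subgroup curves are therefore proper.

Adding up the masses gives $v_\pm=(1\mp\varepsilon)/2$ and $w_\pm=(1\pm\varepsilon)/2$. For $t\in[t_0,p_0]$, the part of subgroup $\pm$ with $T\le t$ has non-diseased mass $(t\mp\varepsilon p_0)/2$ and diseased mass $\{R(t)\pm\varepsilon q_0\}/2$. The curve $R_\pm$ thus passes through

$$\Big(p_0-\frac{p_0-t}{1\mp\varepsilon},\ \ q_0+\frac{R(t)-q_0}{1\pm\varepsilon}\Big),\qquad t_0\le t\le p_0 .$$

This arc runs from TPR $q_0$ to FPR $p_0$. So the region of $R_\pm$ in the window is that of $R$, stretched by $1/(1\mp\varepsilon)$ horizontally and $1/(1\pm\varepsilon)$ vertically. Its area is $U(R)/(1-\varepsilon^2)$. □

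## S.3 Proof of Theorem 4.2

Suppose that $\omega(t,y)=\omega_0(t)$ for $t<y<1$ and almost every $t$. Since $R(t)\ge t$, we have $J(R)=\text{const}+\int_0^p\omega_0(t)R(t)\,dt$. Hence $J(R_{\rm opt})\ge J(R_{\rm adj})=\sum w_zJ(R_z)\ge\min_zJ(R_z)$.

For the converse, put $\Omega(t,y)=\int_0^y\omega(t,y')\,dy'$, which is convex and continuous in $y$. On the open triangle

$$D=\{(a,b):a>0,\ a+bp<1<a+b\},$$

the value of $J$ at the curve $\min(1,a+bt)$ is the convex function

$$\Phi(a,b)=\int_0^p\Omega(t,a+bt)\,dt .$$

By Lemma S.1.2, any convex combination of two points of $D$ describes the optimal curve of a population whose two subgroups are described by those points. The assumed inequality therefore makes $\Phi$ quasi-concave. By Lemma S.1.3, $\Phi$ is constant in some direction $(e_1,e_2)\ne(0,0)$.

Write $e(t)=e_1+e_2t$. Whenever both points $(a,b)\pm\delta(e_1,e_2)$ lie in $D$,

$$\int_0^p\big[\Omega\{t,a+bt+\delta e(t)\}+\Omega\{t,a+bt-\delta e(t)\}-2\Omega(t,a+bt)\big]\,dt=0 .$$

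The integrand is nonnegative, so it vanishes for almost every $t$. Using rational $(a,b,\delta)$ and then continuity, we find one null set outside which it vanishes for all admissible $(a,b,\delta)$.

Fix $t\in(0,p)$ outside this set with $e(t)\ne0$; the last condition excludes at most one value. Every $y\in(t,1)$ equals $a+bt$ for some $(a,b)\in D$, as one sees by taking $b$ slightly larger than $(1-y)/(1-t)$. A convex function with a vanishing second difference is affine on the corresponding interval. So $\Omega(t,\cdot)$ is affine near every point of $(t,1)$, and hence on all of it. As $\omega(t,\cdot)$ is monotone, it is constant on $(t,1)$. □

## S.4 Proof of Theorem 4.3

(i) By (3.1) and Lemma S.1.4, for every $x$,

$$U(R_{\rm adj})\ge I(R_{\rm adj},x)=\sum w_zI(R_z,x)\ge\sum w_zB_{u_z}(x).$$

For sharpness, give the curves $R^{\rm out}_{u_z}$ and $R^{\rm in}_{u_z}$ the diseased fractions $w_z\lambda_z$ and $w_z(1-\lambda_z)$, where $0\le\lambda_z\le1$. Omit any part of fraction zero, and call the adjusted curve $R_\lambda$.

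The function $I(R_\lambda,x)$ is continuous, affine in $\lambda$ and concave in $x$, on a product of compact convex sets. For such a function the minimax theorem (16) allows the minimum and maximum to be interchanged. Therefore

$$\min_\lambda U(R_\lambda)=\min_\lambda\max_xI(R_\lambda,x)=\max_x\min_\lambda I(R_\lambda,x)=\max_x\sum w_zB_{u_z}(x).$$

(ii) By (i), $\psi_{\rm adj}(u)=\max_xB_u(x)$. Write $I_{\rm out}$, $I_{\rm in}$, $d_{\rm out}$ and $d_{\rm in}$ for the quantities belonging to the two extremal curves. We have

$$d_{\rm out}=p_0-q_0/L=x_0+y_0/L .$$

Also $d_{\rm out}<d_{\rm in}$, because $0<q_0/L<t_*$ and hence $R_u^{\rm in}(q_0/L)>q_0$. Direct integration gives

$$I_{\rm in}(x)=hx-\frac M2x^2,\qquad I_{\rm out}(x)=u-\frac L2(x-d_{\rm out})^2\quad\text{for }x\ge d_{\rm out}.\tag{S.2}$$

The first function increases strictly to $u$ on $[0,d_{\rm in}]$. The second decreases strictly from $u$ on $[d_{\rm out},p_0]$. They meet at exactly one point $x_*\in(d_{\rm out},d_{\rm in})$. This point maximizes $B_u$, and the common value there is less than $u$.

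To find $x_*$, note that $Lt-R_u^{\rm in}(t)=(L-M)(t-t_*)$. For $x\ge d_{\rm out}$, integrating and removing the part of the line $Lt$ above height one gives

$$I_{\rm out}(x)-I_{\rm in}(x)=(L-M)\Big(x_0x-\frac{x^2}2\Big)-\frac{(Lp_0-1)_+^2}{2L}.$$

Since $x_*>d_{\rm out}>x_0$, it is the larger root of this quadratic. □

## S.5 Proofs of Theorem 4.4 and Corollary 4.1

*Theorem 4.4.* Since $x_*>x_0$ and $h=y_0+Mx_0$, we have $\psi_{\rm adj}(u)\ge I_{\rm in}(x_0)\ge x_0y_0$. The inequality $\psi_{\rm adj}\le\psi_{\rm opt}$ follows from $R_{\rm adj}\le R_{\rm opt}$.

For the upper bound, $x_0+y_0/L=d_{\rm out}<x_*\le2x_0$ gives $y_0/x_0<L$. The same inequality for the reflected window gives $y_0/x_0>M$, by Lemma S.1.1. We can therefore choose $w_1,w_2>0$ with $w_1+w_2=1$ and $w_1L+w_2M=y_0/x_0$.

Apply Lemma S.1.2 to $R_1=R_u^{\rm out}$ and $R_2=R_u^{\rm in}$. The optimal curve is the line of slope $y_0/x_0$ through the crossing point $(p_0-x_0,q_0+y_0)$, capped at one. This line cuts a triangle with legs $2x_0$ and $2y_0$ from the quadrant $\{t\le p_0,\ y\ge q_0\}$. Hence $\psi_{\rm opt}(u)\le2x_0y_0$.

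By (3.3), the condition $u\le\frac12A(1-q_0)$ is equivalent to $Lp_0\le1$. In that case $x_*=2x_0$, and

$$\psi_{\rm adj}(u)=2x_0(h-Mx_0)=2x_0y_0 .$$

This forces $\psi_{\rm opt}(u)=2x_0y_0$. By Lemma S.1.1, the same formula for $\psi_{\rm opt}$ holds when $u\le\frac12Ap_0$. □

*Corollary 4.1.* It suffices to prove the lower bounds for $\psi_{\rm adj}$. Since $I_{\rm in}$ is concave with $I_{\rm in}(0)=0$,

$$\psi_{\rm adj}(u)\ge I_{\rm in}(d_{\rm out})\ge u\,\frac{d_{\rm out}}{d_{\rm in}}\ge\frac{u^2}A .$$

The last step uses $d_{\rm out}\ge u/(1-q_0)$ and $d_{\rm in}\le p_0$.

Next, (3.3) gives

$$d_{\rm out}\ge\sqrt{2u/L},\qquad h\ge\sqrt{2uM}.\tag{S.3}$$

Put $\bar x=2\sqrt{2u}/(\sqrt L+\sqrt M)$. If $x_*\le\bar x$, then by (S.2)

$$\psi_{\rm adj}(u)=I_{\rm out}(x_*)\ge u-\frac L2\Big(\bar x-\sqrt{2u/L}\Big)^2=u\,k\big(\sqrt{M/L}\big).$$

If $x_*>\bar x$, then

$$\psi_{\rm adj}(u)\ge I_{\rm in}(\bar x)\ge\sqrt{2uM}\,\bar x-\frac M2\bar x^2=u\,k\big(\sqrt{M/L}\big).$$

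When $u\le\frac12A\min(p_0,1-q_0)$, both positive parts in (3.3) vanish, and (S.3) holds with equality. Then $x_*=2x_0=2(Ld_{\rm out}-h)/(L-M)=\bar x$, so $\psi_{\rm adj}(u)=u\,k(\sqrt{M/L})$. By Theorem 4.4, $\psi_{\rm opt}(u)$ has the same value.

The rule-out curve equals one for $t\ge1/L$, so $A-u\le(1-q_0)/L$. The rule-in curve is at least $1-M$, so $A-u\le Mp_0$. Multiplying gives $\sqrt{M/L}\ge(1-u/A)\sqrt A$. The function $k$ is increasing and concave on $[0,1]$ with $k(0)=0$. Hence

$$\max\Big\{\frac uA,\ k\big(\sqrt{M/L}\big)\Big\}\ge\max\Big\{\frac uA,\ \Big(1-\frac uA\Big)k(\sqrt A)\Big\}\ge\frac{k(\sqrt A)}{1+k(\sqrt A)} .$$

Finally, let $q_0>p_0$, so that $U_0=0$. As $u\downarrow0$, (3.3) gives $L\to q_0/p_0$ and $M\to(1-q_0)/(1-p_0)$. The equality case then yields

$$\frac{k(\sqrt A)}{1+k(\sqrt A)}\le\inf_u\frac{\psi(u)}u\le k\Big(\sqrt{\frac{A}{q_0(1-p_0)}}\Big).$$

Both outer terms are asymptotic to $4\sqrt A$ as $p_0\to0$ and $q_0\to1$. □

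## S.6 Proof of Theorem 4.5

(i) The inequalities follow from (3.2) and the Cauchy–Schwarz inequality. For the split in Section S.2, $v_\pm w_\pm U_\pm=U(R)/4$. Both outer terms then equal $U(R)$.

(ii) Let $m$ be the stated minimum. Since $U_z\le(1-q_0)d_z$, the number $s_z=d_z/p_0$ lies in $[f_z,1]$. So (3.2) gives $U(R_{\rm opt})\ge mA$.

For the reverse inequality, let $(s_z)$ attain $m$, and take $p_0=1-q_0=\delta<1/2$. Give subgroup $z$ the binary test with

$$\text{FPR }\ t_z=\delta(1-s_z),\qquad \text{TPR }\ y_z=q_0+\delta f_z/s_z .$$

Its curve is proper, and its region in the window contains a rectangle of area $f_zA$. For every slope $b\in[\delta/(1-\delta),(1-\delta)/\delta]$, we have $R_z(t)\le y_z+b(t-t_z)$ on $[0,1]$.

For small $\delta$, the slopes $b=\lambda v_z/w_z$ lie in this range for all $z$ and for both $\lambda=\delta^{1/2}$ and $\lambda=\delta^{-1/2}$. Put $\bar t=\sum v_zt_z$ and $\bar y=\sum w_zy_z$. Summing the bounds with weights $w_z$ gives

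$$R_{\rm opt}(t)\le\bar y+\lambda(t-\bar t)\qquad\text{for }\lambda=\delta^{\pm1/2}.$$

The part of the window below both lines is covered by the rectangle $[\bar t,p_0]\times[q_0,\bar y]$ and two triangles. The rectangle has area $m\delta^2$, and each triangle has area at most $\delta^{5/2}/2$. Since $A=\delta^2$, we get $U(R_{\rm opt})/A\le m+\delta^{1/2}$. Letting $\delta\to0$ completes the proof. □
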